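\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title[Strongly convex PCP with structured measurements]
{Strongly Convex Principal Component Pursuit with Deterministic and Fourier-Type Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the strongly convex program that separates an $n\times n$ matrix of rank $r$ from a randomly supported matrix of density $\rho$, given linear measurements of their sum. Its recovery guarantee has required a uniformly random measurement subspace of codimension $O(n)$. We first replace this model by deterministic conditions. As a consequence, $O(\rho n^2\log(e/\rho)+\mu nr\log^2n)$ random cosine, Hadamard or similar coefficients suffice, provided that the low-rank matrix is $\mu$-incoherent in both domains. The errors may occupy a constant fraction of the entries and take arbitrary values. Second, we lower the required penalty parameter. We also prove a converse for the terms that the errors contribute to both bounds.
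\end{abstract}

\maketitle

\section{Introduction}
Many data matrices have the form $M=L_0+S_0$, where $L_0\in\mathbb R^{n\times n}$ has small rank $r$ and $S_0$ is sparse. Cand\`es, Li, Ma and Wright \cite{CLMW} showed that principal component pursuit,
\begin{equation}\label{pcp}
\text{minimize }\ \|L\|_*+\lambda\|S\|_1\quad\text{subject to }\ L+S=M,
\end{equation}
returns both components if $L_0$ is $\mu$-incoherent, $r\le cn/(\mu\log^2n)$, and the support of $S_0$ is random with a small constant density $\rho$. Adding a quadratic term to the objective makes the dual problem smooth, which is convenient for thresholding algorithms. Zhang, Cai, Cheng and Zhu \cite{ZCCZ} proved that a small enough quadratic term preserves exact recovery.

Often one observes only the projection of $M$ onto a subspace $Q$. Ganesh, Min, Wright and Ma \cite{GMWM} treated a uniformly random (Haar) subspace of codimension $O(n)$, and You, Wan and Liu \cite{YWL} carried that result over to the strongly convex program. The paper \cite{GMWM} also covers deterministic subspaces, of fixed codimension and with $r=O(n^{1/3})$. Wright, Ganesh, Min and Ma \cite{WGMM} allow a Haar subspace of dimension $C(\rho n^2+nr)\log^2n$, which forces $\rho=O(\log^{-2}n)$. The restricted isometry theory of Tanner and Vary \cite{TV} works under the condition $\mu r<\rho^{-1/2}$. Sampling of entries was studied by Li \cite{Li}, but it cannot reveal all of $S_0$.

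Recently, basis pursuit has been analyzed for structured measurements at a fixed sampling fraction. Linear sparsity is reached for subsampled bounded unitary matrices in \cite{CZJDL}, and the Gaussian threshold for several deterministic frames in \cite{Proj}. Those results have no low-rank component.

In this paper we prove exact recovery by the strongly convex program under deterministic conditions on $Q$. They hold when $Q$ is spanned by
\[
C\big(\rho n^2\log(e/\rho)+\mu nr\log^2n\big)
\]
random elements of any orthonormal basis that has small entries and is incoherent with $L_0$. Fast transforms can therefore be used in the whole range from about $\mu nr\log^2n$ to $n^2$ measurements, and the errors cost no factor of $\log n$. The conditions also hold for Haar subspaces. Thus we obtain the main theorem of \cite{YWL} with far fewer measurements and a smaller penalty parameter.

\subsection{Basic problem formulations}
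Let $\lambda=n^{-1/2}$ and $\tau>0$. The program under study is
\begin{equation}\label{sc}
\begin{aligned}
\text{minimize}\quad& f(L,S)=\|L\|_*+\lambda\|S\|_1+\frac1{2\tau}\|L\|_F^2+\frac1{2\tau}\|S\|_F^2\\
\text{subject to}\quad&\cP_Q(L+S)=\cP_QM .
\end{aligned}
\end{equation}
Write the reduced singular value decomposition of $L_0$ as $U\Sigma V^*$, and let $T=\{UX^*+YV^*:X,Y\in\mathbb R^{n\times r}\}$. For $\mu\ge1$, we call $L_0$ \emph{$\mu$-incoherent with an orthonormal basis} $(\Phi_k)$ of $\mathbb R^{n\times n}$ if
\[
\|\cP_T\Phi_k\|_F^2\le\frac{2\mu r}{n},\qquad|\ip{UV^*}{\Phi_k}|\le\frac{\sqrt{\mu r}}{n}\qquad\text{for all }k.
\]
For the standard basis $(e_a)_{a\in[n]^2}$ this follows from the usual incoherence condition of \cite{CLMW}. For a two-dimensional transform built from an orthogonal matrix $F$, it follows from the usual condition on $F^*L_0F$. The theorem that we improve is the following.

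\begin{theorem}[\cite{YWL}, Theorem 3.3]\label{old}
Fix $C_p>0$ and let $Q^\perp$ be a Haar subspace of dimension $p<C_pn$. Suppose that $L_0$ satisfies the usual incoherence condition, $r<C_rn/(\mu\log^2n)$, and $\operatorname{supp}(S_0)\sim\Ber(\rho)$ with $\rho<\rho_0$, where $C_r,\rho_0$ are numerical constants. If
\[
\tau\ge\frac{8\sqrt{15}\,\|M\|_F}{3\lambda},
\]
then with high probability \eqref{sc} has the unique solution $(L_0,S_0)$.
\end{theorem}

To state our hypotheses, define for $Z\in T$ the subadditive function
\[
\kappa(Z)=\inf\big\{\max(\|\cP_{T^\perp}Y\|,\ \|Y\|_\infty/\lambda):\ Y\in Q,\ \cP_TY=Z\big\}.
\]

\begin{definition}\label{adm}
Let $0<\theta\le1$ and $0<\varepsilon\le1/2$, and put $\ell=\log n$ and $\gamma=\varepsilon/\ell^2$. The subspace $Q$ is \emph{$(\theta,\varepsilon)$-admissible} for $L_0$ if the following hold.
\begin{itemize}
\item[(A1)] $\theta n\ge\ell^2/\varepsilon^2$, and $|\ip{e_a}{\cP_Qe_b}-\theta\mathbf 1_{a=b}|\le\theta\gamma/2$ for all $a,b$.
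\item[(A2)] An orthonormal basis $(X_k)$ of $Q$ satisfies $\|\sum_kX_kX_k^*\|\le2\theta n$ and $\|\sum_kX_k^*X_k\|\le2\theta n$.
\item[(A3)] $\|\cP_QZ\|_F^2\ge\frac\theta2\|Z\|_F^2$ for $Z\in T$, and $\|\cP_T\cP_Qe_a\|_F^2\le\theta^2\gamma/4$ for all $a$.
\item[(A4)] $\kappa(UV^*)\le1/2$.
\end{itemize}
\end{definition}

By (A1), $\theta$ is essentially the sampling fraction $\dim Q/n^2$. The sums in (A2) do not depend on the basis. None of the conditions involves $S_0$ or its support. For $Q=\mathbb R^{n\times n}$ and fixed $\varepsilon$, they follow from incoherence and $r\le cn/(\mu\log^2n)$.

\subsection{Contents and Notations}
We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the operator, Frobenius and nuclear norms, and $\|X\|_1$, $\|X\|_\infty$ for the entrywise norms. Operators on $\mathbb R^{n\times n}$ are regarded as $N\times N$ matrices, $N=n^2$. For a set $I$ of positions, $\cP_I$ keeps the entries in $I$. The notation $\Omega\sim\Ber(\rho)$ means that the variables $\delta_a=\mathbf 1_{a\in\Omega}$ are independent with mean $\rho$. The matrices $G,G'$ have independent standard Gaussian entries and are independent of each other and of everything else. The letters $C,c$ denote positive absolute constants that may change, and $n$ exceeds an absolute constant. In our results, ``with high probability'' means with probability at least $1-Cn^{-10}$.

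Section 2 collects known tools and proves the key null space estimate, Lemma \ref{main}. Section 3 contains the main theorem (Theorem \ref{crit}), its forms for concrete measurement models, and the converse. Section 4 lists what remains open.

\section{Important Lemmas}
We use three standard inequalities \cite{TroppM,KR}, for matrices of dimension at most $N$.
\begin{itemize}
\item \emph{Bernstein.} A sum of independent centered scalars or matrices of norm at most $R$, with variance parameter $w^2$, has norm at most $C(w\sqrt\ell+R\ell)$ with probability at least $1-n^{-20}$.
\item \emph{Talagrand.} Let $Z$ be a supremum of such scalar sums, formed from one independent sequence and with common bounds $R,w$. Then $Z\le2\E Z+C(w\sqrt\ell+R\ell)$ with the same probability.
\item \emph{Matrix Chernoff.} A sum $W$ of independent positive semidefinite matrices of norm at most $R$ obeys $\E\|W\|\le C(\|\E W\|+R\ell)$.
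\end{itemize}
We also need the next three results. The first goes back to Bourgain and Tzafriri \cite{BT}.

\begin{lemma}[\cite{TroppP}, (4.3) and Proposition 9]\label{pave}
Let $X$ be an $N\times N$ matrix with $\|X\|\le1$, and let $k=2\lceil\log N\rceil$. Put $e(s)=(\E\|\cP_JX\cP_J\|^k)^{1/k}$, where $J\sim\Ber(s)$. For $s,\alpha\in(0,1)$ and $s_0\in(0,1/2)$,
\[
e(s)\le C\big(\|X\|_\infty\log N+\sqrt{s\log N}\big),\qquad e(s)\le60\big(s^\alpha+s_0^{-\alpha}e(s_0)\big).
\]
\end{lemma}

It follows that, for $0<u<1$,
\begin{equation}\label{pave2}
\|X\|\le1,\quad\|X\|_\infty\le\min(u,\ell^{-1/2})/\ell\quad\Longrightarrow\quad e(u^8)\le Cu.
\end{equation}
Indeed, if $u\le\ell^{-1/4}$, the first bound gives $e(u^8)\le C(u+u^4\sqrt\ell)\le Cu$. Otherwise it gives $e(\ell^{-2})\le C\ell^{-1/2}$, and we apply the second bound with $s_0=\ell^{-2}$ and $\alpha=1/8$.

\begin{lemma}[Park and Pham \cite{PP}, Theorem 1.2]\label{pp}
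There is an absolute constant $K$ with the following property. For subsets $I$ of a finite set, let $m(I)=\sup_w\sum_{a\in I}w_a$, where $w$ ranges over a family of nonnegative vectors. Let $J\sim\Ber(s)$ with $0<s<1$, and suppose $0<\E m(J)<\infty$. Then there is a family $\mathcal G$ of sets such that $\sum_{I\in\mathcal G}s^{|I|}\le1/2$ and every $I_0$ with $m(I_0)\ge K\E m(J)$ contains a member of $\mathcal G$.
\end{lemma}

\begin{lemma}[\cite{BBH}, (1.2), (1.11) and Remark 2.6]\label{free}
Let $X_i\in\mathbb R^{n\times n}$, let $\zeta_i$ be independent standard Gaussians, and put
\[
w^2=\max\Big(\Big\|\sum X_iX_i^*\Big\|,\Big\|\sum X_i^*X_i\Big\|\Big),\qquad v^2=\Big\|\sum X_i\otimes X_i\Big\|,
\]
where $(X\otimes X)Y=\ip XYX$. Then $\E\|\sum\zeta_iX_i\|\le C\min(w\sqrt\ell,\ w+v\ell^{3/2})$.
\end{lemma}

As in \cite{GMWM}, we work with the subspace $\Gamma=Q\cap T^\perp$. Put
\[
\cA=\cI-\theta^{-1}\cP_\Gamma .
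\]

\begin{lemma}\label{geom}
Under (A1) and (A3), the entries of $\cA$ are at most $\gamma$ in absolute value, and $\kappa(Z)\le\sqrt\gamma\,\|Z\|_F/\lambda$ for all $Z\in T$.
\end{lemma}

\begin{proof}
By (A3), the operator $\cP_T\cP_Q\cP_T$ on $T$ has an inverse $\mathcal H$ with $\|\mathcal H\|\le2/\theta$. The space $\Gamma$ is the orthogonal complement of $\cP_QT$ in $Q$, so
\[
\cP_\Gamma=\cP_Q-\cP_Q\cP_T\mathcal H\cP_T\cP_Q .
\]
The entries of the last term are bounded by $(2/\theta)\theta^2\gamma/4=\theta\gamma/2$. With (A1), this proves the first claim.

The matrix $Y=\cP_Q\mathcal HZ$ lies in $Q$ and satisfies $\cP_TY=Z$. Moreover
\begin{equation}\label{ls}
\|Y\|_F^2=\ip{Z}{\mathcal HZ}\le(2/\theta)\|Z\|_F^2\le n\gamma\|Z\|_F^2,
\end{equation}
and $|Y_a|\le\|\cP_T\cP_Qe_a\|_F\|\mathcal HZ\|_F\le\sqrt\gamma\|Z\|_F$. The second claim follows.
\end{proof}

For $t>0$ let $E_t(z)=\{a:|z_a|>t\}$. The next lemma says that the large coordinates of a correlated Gaussian vector select a submatrix of its covariance that is no worse than an independently sampled one.

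\begin{lemma}\label{exceed}
Let $z$ be a centered Gaussian vector with covariance $\cB$, and put $m(I)=\|\cP_I\cB\cP_I\|$. Let $\beta>0$, $0<s\le1/2$ and $J\sim\Ber(s)$. Suppose that $\max_a\cB_{aa}\le\beta^2$ and $\E m(J)\le\beta^2$. If $t^2=6(K+1)\beta^2\log(1/s)$, then
\[
\mathbb P\big[m(E_t(z))\ge K\beta^2\big]\le s .
\]
\end{lemma}

\begin{proof}
We may assume $\cB\ne0$. We have
\[
m(I)=\sup_{\|x\|_2=1}\sum_{a\in I}\ip{\cB^{1/2}e_a}{x}^2 .
\]
Hence $m$ is monotone, it grows by at most $\beta^2$ when one index is added, and Lemma \ref{pp} supplies a family $\mathcal G$. The members of $\mathcal G$ are nonempty, since $s^0>1/2$.

Suppose $m(E_t(z))\ge K\beta^2$, and take a minimal $I_0\subset E_t(z)$ with $m(I_0)\ge K\beta^2$. By minimality $m(I_0)\le(K+1)\beta^2$. Therefore $E_t(z)$ contains some $I\in\mathcal G$ with $m(I)\le(K+1)\beta^2$.

Fix such an $I$. If $I\subset E_t(z)$, then $\sum_{a\in I}\xi_az_a\ge t|I|$ for one of the $2^{|I|}$ sign vectors $\xi$. Each of these sums is Gaussian with variance at most $|I|m(I)$, so
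\[
\mathbb P[I\subset E_t(z)]\le\Big(2\exp\Big(-\frac{t^2}{2(K+1)\beta^2}\Big)\Big)^{|I|}=(2s^3)^{|I|}\le s\cdot s^{|I|}.
\]
Summing over $I$ completes the proof.
\end{proof}

Call $H=(H_L,H_S)$ a \emph{feasible direction} if $\cP_Q(H_L+H_S)=0$, and put
\[
g(H)=\|\cP_{T^\perp}H_L\|_*+\lambda\|H_S\|_1 .
\]
We can now state the main lemma.

\begin{lemma}\label{main}
Assume (A1)--(A3), and let $\Omega\sim\Ber(\rho)$ with $\rho\log(e/\rho)\le\varepsilon^2\theta$. With high probability, every feasible direction satisfies
\[
\lambda\|\cP_\Omega H_S\|_1\le C_0\,\varepsilon\,g(H),
\]
where $C_0$ is an absolute constant.
\end{lemma}

The reduction of such an estimate to a Gaussian average follows Talagrand \cite{Tal}. We treat that average by truncation, as is done for Kashin representations \cite{LV}. There, an uncertainty principle for all sparse vectors controls what the truncation leaves over, and we have no such principle. Instead, Lemma \ref{exceed} and the Maurey--Pisier interpolation argument \cite{Pis} bound the remainder by a small multiple of the average itself, plus a small constant.

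\begin{proof}
The claim is trivial if $C_0\varepsilon\ge1$, so we may take $\varepsilon$ smaller than any given absolute constant. The left side increases with $\Omega$, so we may also increase $\rho$ until $\rho\log(e/\rho)=\varepsilon^2\theta$. Put
\[
\Lambda=\log(e/\rho),\qquad\sigma=\sqrt{\rho/\theta}=\varepsilon/\sqrt\Lambda .
\]
Since $\rho\Lambda\ge\ell^2/n$ by (A1), we have
\begin{equation}\label{par}
1/n\le\rho\le\varepsilon^2\theta,\qquad\Lambda\le2\ell,\qquad\gamma\le2\sigma\ell^{-3/2}.
\end{equation}

Let $\mathcal K=\{\lambda H_S:H\text{ is feasible},\ g(H)\le1\}$. This is a symmetric subset of the $\ell_1$ unit ball, so $\tn X=\sup_{h\in\mathcal K}\ip Xh$ is a seminorm. If $Y\in\Gamma$ and $H$ is feasible, then $\ip Y{H_S}=-\ip Y{\cP_{T^\perp}H_L}$. Consequently
\begin{equation}\label{semi}
\tn X\le\|X\|_\infty,\qquad\tn X\le\frac\lambda\theta\|\cP_\Gamma X\|+\tn{\cA X}.
\end{equation}
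Parts A--C show that $\Psi:=\E\tn{\cP_\Omega G}\le C\varepsilon$.

\medskip\noindent\textbf{A. Bounding the component in $\Gamma$.}
Let $X_a=\cP_\Gamma e_a$. By Lemma \ref{geom}, $\|X_a\|^2\le\|X_a\|_F^2\le2\theta$. The sums $\sum_aX_aX_a^*$ and $\sum_aX_a^*X_a$ equal the corresponding sums over an orthonormal basis of $\Gamma$. Extending that basis to $Q$ shows, by (A2), that their norms are at most $2\theta n$. Also $\sum_aX_a\otimes X_a=\cP_\Gamma$.

Let $w,v$ be the parameters of Lemma \ref{free} for $(X_a)_{a\in\Omega}$. The matrix Chernoff inequality gives
\[
\E w^2\le C(\rho\theta n+\theta\ell),\qquad\E v^2\le C(\rho+\theta\ell)\le C\theta\ell .
\]
Applying Lemma \ref{free} conditionally on $\Omega$, we get
\begin{equation}\label{partA}
\frac\lambda\theta\E\|\cP_\Gamma\cP_\Omega G\|
\le C\min\Big(\sigma\sqrt\ell+\frac{\ell}{\sqrt{\theta n}},\ \sigma+\frac{\ell^2}{\sqrt{\theta n}}\Big)\le C\varepsilon .
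\end{equation}
For the last step, if $\rho\le n^{-1/2}$, then $\ell\le2\Lambda$ and we use the first expression with (A1). Otherwise $\theta n\ge\sqrt n/\varepsilon^2$ and we use the second.

\medskip\noindent\textbf{B. Bounding $\cA$ on the large entries.}
Given $\Omega$, the matrix $z=\cA\cP_\Omega G$ is Gaussian with covariance $\cB=\cA\cP_\Omega\cA$. Because $\cP_\Gamma$ is a projection, $\|\cA\|\le1/\theta$ and
\begin{equation}\label{square}
\cA^2=(\theta^{-1}-1)\cI+(2-\theta^{-1})\cA .
\end{equation}
Thus $(\cA^2)_{aa}\le2/\theta$, and $|(\cA^2)_{ab}|\le\gamma/\theta$ for $a\ne b$.

The sum $\cB_{ab}=\sum_i\delta_i\cA_{ai}\cA_{bi}$ has mean $\rho(\cA^2)_{ab}$, variance at most $2\sigma^2\gamma^2$, and terms bounded by $\gamma^2$. By Bernstein's inequality, with probability at least $1-n^{-10}$ all these sums are within $C(\sigma\gamma\sqrt\ell+\gamma^2\ell)$ of their means. By \eqref{par} and $\gamma\le\ell^{-2}$, on this event
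\begin{equation}\label{Bent}
\cB_{aa}\le C'\sigma^2,\qquad|\cB_{ab}|\le C'\min(\sigma^2,\ell^{-1/2})/\ell\quad(a\ne b),
\end{equation}
for an absolute constant $C'\ge1$.

Fix such an $\Omega$. Both $\cB$ and $\operatorname{diag}\cB$ lie between $0$ and $\theta^{-2}\cI$. Hence \eqref{pave2} applies to $X=\theta^2(\cB-\operatorname{diag}\cB)/C'$ with $u=\theta^2\sigma^2=\theta\rho$. For $s=(\theta\rho)^8$ and $J\sim\Ber(s)$ it gives
\[
\E_J\|\cP_J\cB\cP_J\|\le C\sigma^2 .
\]
We may therefore use Lemma \ref{exceed} with $\beta=C\sigma$. Its threshold $t$ does not depend on $\Omega$, and $t\le C\varepsilon$ because $\log(1/s)\le16\Lambda$. Note that $\|\cP_I\cA\cP_\Omega\|^2=\|\cP_I\cB\cP_I\|$. Using $\|\cA\|\le1/\theta$ on the two exceptional events, we obtain
\begin{equation}\label{partB}
\E\|\cP_{E_t(z)}\cA\cP_\Omega\|\le C\sigma+(s+n^{-10})/\theta\le C\sigma .
\end{equation}

\medskip\noindent\textbf{C. Bounding $\Psi$ in terms of itself.}
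We claim that, for any fixed linear operator $\cR$ and any $x>0$,
\begin{equation}\label{interp}
\E\tn{\cR G}\le x+\frac\pi2\,\E\tn{\cP_{E_x(\cR G)}\cR G'} .
\end{equation}
Let $\eta(y)=\sgn(y)(|y|-x)_+$ act entrywise. By \eqref{semi}, $\tn{\cR G}\le x+\tn{\eta(\cR G)}$. Since $\eta$ is odd, $\E\eta(\cR G')=0$, and Jensen's inequality gives
\[
\E\tn{\eta(\cR G)}\le\E\tn{\eta(\cR G)-\eta(\cR G')}.
\]
Put $G_\phi=G\sin\phi+G'\cos\phi$, with derivative $\dot G_\phi$. Then
\[
\eta(\cR G)-\eta(\cR G')=\int_0^{\pi/2}\cP_{E_x(\cR G_\phi)}\cR\dot G_\phi\,d\phi .
\]
For each $\phi$ the pair $(G_\phi,\dot G_\phi)$ has the law of $(G,G')$, and \eqref{interp} follows.

First take $\cR=\cI$ and choose $x$ with $\mathbb P[|G_a|>x]=\rho$. Then $x\le\sqrt{2\Lambda}$, and $E_x(G)\sim\Ber(\rho)$ is independent of $G'$. Hence
\begin{equation}\label{full}
\E\tn G\le\sqrt{2\Lambda}+\frac\pi2\Psi .
\end{equation}
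Next, every fixed operator $\mathcal M$ satisfies $\E\tn{\mathcal MG'}\le\|\mathcal M\|\,\E\tn G$. To see this, add an independent Gaussian matrix with covariance $\|\mathcal M\|^2\cI-\mathcal M\mathcal M^*$ and use Jensen's inequality.

Now apply \eqref{interp}, conditionally on $\Omega$, with $\cR=\cA\cP_\Omega$ and $x=t$. Integrating first in $G'$ and then using \eqref{partB}, we find
\[
\E\tn{\cA\cP_\Omega G}\le t+C\sigma\,\E\tn G .
\]
Together with \eqref{semi}, \eqref{partA} and \eqref{full}, this yields
\[
\Psi\le C\varepsilon+C\sigma(\sqrt\Lambda+\Psi)\le C\varepsilon+C\varepsilon\Psi .
\]
Since $\Psi$ is finite and $\varepsilon$ is small, $\Psi\le C\varepsilon$.

\medskip\noindent\textbf{D. Estimating the mass on $\Omega$.}
Let $Z=\sup_{h\in\mathcal K}\sum_a(\delta_a-\rho)|h_a|$, and let $\xi_a$ be independent random signs. Symmetrization, contraction, and comparison of signs with Gaussians \cite[Chapters 4 and 6]{LT} give
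\[
\E Z\le2\E\sup_{h\in\mathcal K}\sum_a\xi_a\delta_a|h_a|\le2\E\sup_{h\in\mathcal K}\sum_a\xi_a\delta_ah_a\le\sqrt{2\pi}\,\Psi .
\]
For $h\in\mathcal K$, \eqref{semi} and (A1) give
\[
|h_a|\le\tn{e_a}\le\sqrt{2/(\theta n)}+\gamma\le3\varepsilon/\ell .
\]
So Talagrand's inequality applies with $R=3\varepsilon/\ell$ and $w^2=3\rho\varepsilon/\ell$, and $Z\le C\varepsilon$ with high probability. Then $\sup_{h\in\mathcal K}\|\cP_\Omega h\|_1\le\rho+Z\le C\varepsilon$. The lemma follows by homogeneity.
\end{proof}

\section{Bounding parameter $\tau$}
We begin with a deterministic condition for optimality. The quadratic terms are absorbed by a null space inequality, as Lai and Yin \cite{LY} do for the $\ell_1$ and nuclear norms separately.

\begin{theorem}\label{det}
Let $S_0$ be supported in $\Omega$, and suppose that $\lambda\|\cP_\Omega H_S\|_1\le\nu g(H)$ for every feasible direction $H$. If
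\[
\kappa(UV^*)+2\nu+\frac1\tau\Big(\kappa(L_0)+\frac{\nu\|S_0\|_\infty}{\lambda}\Big)\le1,
\]
then \eqref{sc} has the unique solution $(L_0,S_0)$.
\end{theorem}

\begin{proof}
Let $H$ be feasible. If $Y\in Q$ and $\cP_TY=Z$, then
\[
\ip Z{H_L}=-\ip Y{H_S}-\ip{\cP_{T^\perp}Y}{\cP_{T^\perp}H_L}.
\]
Hence $|\ip Z{H_L}|\le\kappa(Z)g(H)$ for $Z=UV^*$ and $Z=L_0$. We also have $|\ip{S_0}{H_S}|\le\nu\|S_0\|_\infty g(H)/\lambda$ and
\begin{align*}
\|L_0+H_L\|_*&\ge\|L_0\|_*+\ip{UV^*}{H_L}+\|\cP_{T^\perp}H_L\|_*,\\
\|S_0+H_S\|_1&\ge\|S_0\|_1+\|H_S\|_1-2\|\cP_\Omega H_S\|_1 .
\end{align*}
Expanding the squares in $f$, we obtain
\begin{align*}
&f(L_0+H_L,S_0+H_S)-f(L_0,S_0)\\
&\quad\ge\Big(1-\kappa(UV^*)-2\nu-\frac{\kappa(L_0)}\tau-\frac{\nu\|S_0\|_\infty}{\lambda\tau}\Big)g(H)
+\frac{\|H_L\|_F^2+\|H_S\|_F^2}{2\tau}.
\end{align*}
This is positive unless $H=0$.
\end{proof}

Set $\varepsilon_0=\min\{1/(8C_0),1/324\}$. Our main theorem is the following criterion.

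\begin{theorem}\label{crit}
Let $\varepsilon\le\varepsilon_0$, let $Q$ be any fixed subspace that is $(\theta,\varepsilon)$-admissible for $L_0$, and let $\Omega\sim\Ber(\rho)$ with
\[
\rho\log(e/\rho)\le\varepsilon^2\theta .
\]
With high probability, the following holds for all $S_0$ supported in $\Omega$ at once: the program \eqref{sc} has the unique solution $(L_0,S_0)$ whenever
\begin{equation}\label{tau1}
\tau\ge4\kappa(L_0)+4C_0\,\varepsilon\,\frac{\|S_0\|_\infty}{\lambda}.
\end{equation}
The value $\tau=\infty$ is allowed.
\end{theorem}

\begin{proof}
Lemma \ref{main} gives $\nu=C_0\varepsilon\le1/8$, so $\kappa(UV^*)+2\nu\le3/4$. For finite $\tau$, apply Theorem \ref{det}. For $\tau=\infty$, its proof shows that the objective increases by at least $g(H)/4$. If $g(H)=0$, then $H_S=0$ and $H_L\in T\cap Q^\perp$, so $H_L=0$ by (A3).
\end{proof}

For comparison with Theorem \ref{old}, we give a cruder bound that involves only $M$.

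\begin{theorem}\label{simple}
If in addition $\|\cP_Te_a\|_F^2\le\gamma$ for all $a$, then Theorem \ref{crit} holds with \eqref{tau1} replaced by
\begin{equation}\label{tau2}
\tau\ge\frac1{2\lambda}\Big(\|M\|_\infty+\frac{\|M\|_F}{\log n}\Big).
\end{equation}
\end{theorem}

\begin{proof}
We have $\|L_0\|_\infty\le\sqrt\gamma\|L_0\|_F$ and $\rho\le1/4$. By Hoeffding's inequality, $\|\cP_\Omega L_0\|_F^2\le\frac34\|L_0\|_F^2$ except with probability $e^{-1/(2\gamma)}\le n^{-10}$. Since $M=L_0$ outside $\Omega$, this gives
\[
\|L_0\|_F\le2\|M\|_F,\qquad\|S_0\|_\infty\le\|M\|_\infty+2\sqrt\gamma\|M\|_F .
\]
By Lemma \ref{geom}, the right side of \eqref{tau1} is then at most $(\frac12\|M\|_\infty+9\sqrt\gamma\|M\|_F)/\lambda$. Finally, $9\sqrt\gamma\le1/(2\ell)$.
\end{proof}

We next verify admissibility in two measurement models. Given an orthonormal basis $(\Phi_k)$, write
\[
[Z]=\max\Big(\|Z\|_\infty,\ \max_k|\ip Z{\Phi_k}|\Big).
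\]

\begin{theorem}\label{models}
There is an absolute constant $C_1$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $D=C_1/\varepsilon^2$. Let $L_0\ne0$ be $\mu$-incoherent with the standard basis, and let $\Omega\sim\Ber(\rho)$ with $\rho\log(e/\rho)\le\varepsilon^2\theta$. Draw $Q$, independently of $\Omega$, in one of two ways.
\begin{itemize}
\item[(a)] Let $(\Phi_k)$ be an orthonormal basis with $\|\Phi_k\|_\infty^2\le1/(n\log^3n)$, with which $L_0$ is also $\mu$-incoherent. Keep each $\Phi_k$ independently with probability $\theta$, and let $Q$ be the span of those kept. Assume $\theta n\ge D\mu r\log^2n$.
\item[(b)] Let $Q$ be a Haar subspace of dimension $\theta n^2$. Assume $\theta n\ge Dr\log^2n$ and $n\ge D\mu r\log^2n$.
\end{itemize}
Then, with high probability, $Q$ is $(\theta,\varepsilon)$-admissible, and \eqref{sc} has the unique solution $(L_0,S_0)$ for every $S_0$ supported in $\Omega$ and every $\tau$ satisfying \eqref{tau1} or \eqref{tau2}. Moreover,
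\[
\kappa(L_0)\le\frac{C\log n}{\lambda\sqrt\theta}[L_0]\ \text{ in (a)},\qquad
\kappa(L_0)\le\frac{\|L_0\|_\infty}\lambda+C\sqrt{\frac{\log n}{\theta n}}\,\|L_0\|_F\ \text{ in (b)}.
\]
\end{theorem}

\begin{proof}
Put $\Delta=\theta^{-1}\cP_Q-\cI$ and $\beta=2\mu r/n$. In both cases $\theta n\ge\ell^2/\varepsilon^2$ and $\|\cP_Te_a\|_F^2\le\beta\le2/(D\ell^2)\le\gamma$. We shall prove that, with high probability,
\begin{equation}\label{three}
\max_{a,b}|\Delta_{ab}|\le\frac{C}{\sqrt D\,\ell^2},\qquad
\max_a\|\cP_T\Delta e_a\|_F\le\frac C{\sqrt D\,\ell},\qquad
\|\cP_T\Delta\cP_T\|\le\frac C{\sqrt D}.
\end{equation}
For large $C_1$ these imply (A1) and (A3), since $\cP_T\cP_Qe_a=\theta(\cP_Te_a+\cP_T\Delta e_a)$. We shall also prove (A2), and the stated bound on $\kappa$ for any fixed $Z\in T$ in place of $L_0$. For $Z=UV^*$ that bound is at most $C/\sqrt D$, which gives (A4). Theorems \ref{crit} and \ref{simple}, applied conditionally on $Q$, then finish the proof.

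\medskip\noindent\textbf{A. The sampled basis: conditions (A1)--(A3).}
Here $\Delta=\sum_k(\chi_k/\theta-1)\Phi_k\otimes\Phi_k$, with independent indicators $\chi_k$ of mean $\theta$. Put $\varphi=\max_k\|\Phi_k\|_\infty$. The hypotheses give
\[
\varphi^2/\theta\le1/(D\ell^5),\qquad\beta/\theta\le2/(D\ell^2).
\]
Bernstein's inequality gives the first bound in \eqref{three} with $R=w^2=\varphi^2/\theta$, and the third with $R=w^2=\beta/\theta$. For the second, write
\[
\|\cP_T\Delta e_a\|_F=\sup_{Z\in T,\ \|Z\|_F\le1}\ \sum_k(\chi_k/\theta-1)\ip{\Phi_k}{e_a}\ip{\Phi_k}Z .
\]
Its second moment is at most $\beta/\theta$, and Talagrand's inequality applies with $w^2=\varphi^2/\theta$ and $R=\varphi\sqrt\beta/\theta$.

Every orthonormal basis of $\mathbb R^{n\times n}$ satisfies $\sum_k\Phi_k\Phi_k^*=\sum_k\Phi_k^*\Phi_k=nI$ and $\|\Phi_k\|\le1$. So (A2) follows from Bernstein's inequality with $R=1$ and $w^2=\theta n$.

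\medskip\noindent\textbf{B. The sampled basis: estimating $\kappa$.}
We use the golfing scheme of Gross \cite{Gross}. Let $j_0=\lceil3\ell\rceil$ and define $\theta'$ by $(1-\theta')^{j_0}=1-\theta$, so that $\theta'\ge\theta/(4\ell)$. The sample has the law of a union of $j_0$ independent samples of rate $\theta'$. Let $Q_j\subset Q$ be their spans, and put $\Delta_j=\cP_{Q_j}/\theta'-\cI$. For fixed $Z\in T$, except with probability $n^{-15}$,
\begin{equation}\label{golf}
[\cP_T\Delta_jZ]\le\tfrac12[Z],\qquad\|\Delta_jZ\|\le C\ell\sqrt{n/\theta}\,[Z],\qquad\|\Delta_jZ\|_\infty\le C\ell\,\theta^{-1/2}[Z].
\end{equation}
Indeed, normalize $[Z]=1$. For an element $W$ of either basis, $\ip W{\cP_T\Delta_jZ}$ is a sum with $R=w^2=\beta/\theta'\le8/(D\ell)$. The matrix $\Delta_jZ$ is a sum with $R=1/\theta'$ and $w^2=n/\theta'$. Each of its entries is a sum with $R=\varphi/\theta'$ and $w^2=1/\theta'$. Bernstein's inequality gives all three bounds.

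Let $Z_0=Z$ and $Z_j=-\cP_T\Delta_jZ_{j-1}$, and set
\[
Y=\sum_{j=1}^{j_0}(Z_{j-1}+\Delta_jZ_{j-1}).
\]
Then $Y\in Q$, $\cP_TY=Z-Z_{j_0}$, and $\|\cP_{T^\perp}Y\|\le\sum_j\|\Delta_jZ_{j-1}\|$. Since $Z_{j-1}$ is independent of $\Delta_j$, we may use \eqref{golf} at each step. This gives $[Z_j]\le2^{-j}[Z]$ and
\[
\kappa(Z-Z_{j_0})\le C\ell\sqrt{n/\theta}\,[Z].
\]
By Lemma \ref{geom}, $\kappa(Z_{j_0})\le n^{3/2}2^{-j_0}[Z]\le[Z]$. Subadditivity of $\kappa$ completes case (a).

\medskip\noindent\textbf{C. The Haar subspace.}
Let $W$ be a fixed subspace of dimension $d$. Concentration of random projections and a net argument \cite[Sections 4.4 and 5.3]{Ver} show that
\[
\|\cP_W\Delta\cP_W\|\le C\sqrt{(d+x)/(\theta n^2)}
\]
with probability at least $1-2e^{-x}$, provided that the right side is at most $1$. Taking $x=20\ell$, with $W=\operatorname{span}(e_a,e_b)$ and with $W=T+\operatorname{span}(e_a)$, gives \eqref{three}.

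For a unit vector $y\in\mathbb R^n$, take $W=\{yv^*:v\in\mathbb R^n\}$ and $x=10n$. In the notation of (A2) we get
\[
y^*\Big(\sum_kX_kX_k^*\Big)y=\operatorname{trace}(\cP_W\cP_Q\cP_W)\le\tfrac32\theta n .
\]
A union bound over a $\frac1{10}$-net of at most $21^n$ vectors gives $\|\sum_kX_kX_k^*\|\le\frac54\cdot\frac32\theta n$. The other half of (A2) is proved in the same way.

Finally, let $Y$ be the matrix in \eqref{ls} and put $Y'=\cP_{T^\perp}Y$, so that $Y=Z+Y'$. An orthogonal map $\mathcal O$ of $\mathbb R^{n\times n}$ that fixes $T$ pointwise preserves the law of $Q$, and replacing $Q$ by $\mathcal OQ$ replaces $Y'$ by $\mathcal OY'$. Hence the direction of $Y'$, when $Y'\ne0$, has the same law as that of $\cP_{T^\perp}G$. With high probability,
\[
\|\cP_{T^\perp}G\|\le3\sqrt n,\qquad\|\cP_{T^\perp}G\|_\infty\le C\sqrt\ell,\qquad\|\cP_{T^\perp}G\|_F\ge n/4 .
\]
By \eqref{ls}, both $\|Y'\|$ and $\|Y'\|_\infty/\lambda$ are therefore at most $C\sqrt{\ell/(\theta n)}\,\|Z\|_F$. This is the required bound on $\kappa(Z)$.
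\end{proof}

With $\varepsilon=\varepsilon_0$, part (a) gives the measurement count stated in the introduction. It covers the two-dimensional cosine, Walsh--Hadamard and Hartley bases, whose entries are at most $2/n$. It also covers complex Fourier samples, under incoherence with the Hartley basis: they determine the Hartley samples, and enlarging $Q$ only shrinks the feasible set.

Part (b) contains Theorem \ref{old}, up to the unspecified constants $C_r$ and $\rho_0$. Indeed, $p<C_pn$ gives $\theta\ge1/2$ for large $n$, and the right side of \eqref{tau2} is at most $\|M\|_F/\lambda$. Condition \eqref{tau1} can be much weaker still. If $\theta$ is constant and the entries of $L_0$ and $M$ are of order one, it asks for $\tau\ge C\sqrt{n\log n}$, whereas Theorem \ref{old} asks for $\tau$ of order $n^{3/2}$.

Our last result limits what any subspace satisfying (A1) can achieve.

\begin{theorem}\label{conv}
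There is an absolute constant $\theta_0>0$ with the following property. Fix $\theta\in(0,\theta_0]$ and $\rho\in(0,1)$, and let $n\ge n_0(\theta,\rho)$. Let $Q$ satisfy (A1), and let $L_0$, $t>0$ and $\tau\in(0,\infty]$ be arbitrary. Let $S_0$ have independent symmetric entries $\pm t$ on $\Omega\sim\Ber(\rho)$ and vanish elsewhere. If $(L_0,S_0)$ solves \eqref{sc} with probability at least $1/2$, then
\[
\Big(1+\frac t{\lambda\tau}\Big)^2\rho\log\frac1\theta\le C\theta .
\]
\end{theorem}

\begin{proof}
Realize $S_0$ as $t\cP_\Omega\sgn(G)$, and put $\omega=1+t/(\lambda\tau)$. Optimality in the variable $S$ requires a matrix $Y$ with
\begin{equation}\label{kkt}
Y\in Q,\qquad\cP_\Omega Y=\omega\cP_\Omega\sgn(G),\qquad|Y_a|\le1\quad(a\notin\Omega).
\end{equation}
In this proof let $\cA=\cI-\theta^{-1}\cP_Q$, $z=-\cA\cP_\Omega G$ and $\sigma^2=\rho(\theta^{-1}-1)$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with $\theta,\rho$ fixed.

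Identity \eqref{square} still holds. By Bernstein's inequality, with probability $1-o(1)$ we have $|\Omega|\le2\rho N$, and the conditional covariance $\cB$ of $z$ satisfies $\cB_{ab}=\sigma^2\mathbf 1_{a=b}+o(1)$ uniformly. Fix such an $\Omega$ and put $\tilde z_a=z_a/\sqrt{\cB_{aa}}$. The covariance $\Xi$ of $\tilde z$ has norm $O(1)$ and off-diagonal entries $o(1)$. Bounding row sums, we see that its entrywise powers satisfy
\[
\|\Xi^{\circ k}\|\le1+\|\Xi\|^2\max_{a\ne b}|\Xi_{ab}|\le2\qquad(k\ge3).
\]

Let $\zeta$ be a standard Gaussian and choose $x$ with $\mathbb P[|\zeta|>x]=\theta$. Put
\[
\psi(y)=\sgn(y)\mathbf 1_{|y|>x},\qquad\alpha=\E\,\zeta\psi(\zeta)\ge x\theta,\qquad W=\psi(\tilde z)-\alpha\tilde z .
\]
Since $\psi$ is odd, the orthonormal Hermite expansion of $\psi(y)-\alpha y$ has coefficients $c_k$ only in degrees $k\ge3$, and $\sum c_k^2\le\theta$. The covariance of $W$ is $\sum c_k^2\Xi^{\circ k}$, which has norm at most $2\theta$. As $\dim Q\le2\theta N$ by (A1), we get $\E_G\|\cP_QW\|_F^2\le4\theta^2N$.

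By Markov's inequality and the law of large numbers, with probability at least $3/4$ the set $\Omega$ is as above and
\begin{gather*}
\|\cP_QW\|_F\le C\theta n,\qquad\|z\|_F\le C\sigma n,\qquad\|\cP_\Omega G\|_1\ge\rho N/2,\\
\sum_a(1+\omega\delta_a)|\psi(\tilde z_a)|\le C\theta(1+\omega\rho)N .
\end{gather*}
Choose an outcome at which \eqref{kkt} is also solvable. Then $\|Y\|_F^2\le(1+2\omega^2\rho)N$ and
\[
\ip Yz=(\theta^{-1}-1)\,\omega\|\cP_\Omega G\|_1\ge\omega\sigma^2N/2 .
\]
Since $\rho\le2\theta\sigma^2$, the Cauchy--Schwarz inequality gives $\omega^2\sigma^2\le C(1+4\theta\omega^2\sigma^2)$. For small $\theta_0$ it follows that $\omega\sigma\le C$. Hence $\omega\rho\le\omega^2\rho\le C$ and $\|Y\|_F\le Cn$.

Now $\ip Y{\tilde z}=\ip Yz/\sigma+o(N)\ge\omega\sigma N/4$, and so
\[
\tfrac14x\theta\omega\sigma N\le\alpha\ip Y{\tilde z}=\ip Y{\psi(\tilde z)}-\ip Y{\cP_QW}\le C\theta N .
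\]
Thus $x\omega\sigma\le C$. For small $\theta_0$ we have $x^2\ge\log(1/\theta)$ and $\sigma^2\ge\rho/(2\theta)$, which proves the theorem.
\end{proof}

Theorem \ref{conv} has two consequences for fixed $\theta\le\theta_0$, fixed $\rho$ and large $n$. First, recovery forces $\rho\le C\theta/\log(1/\theta)$, and hence $\rho\log(e/\rho)\le C\theta$. The density allowed in Theorem \ref{crit} is therefore optimal up to an absolute constant, for every admissible subspace. Second, recovery of the errors in Theorem \ref{conv} forces
\[
\tau\ge c\sqrt{\frac{\rho\log(1/\theta)}{\theta}}\ \frac{\|S_0\|_\infty}\lambda .
\]
With $\varepsilon^2=\rho\log(e/\rho)/\theta$, this matches the second term of \eqref{tau1} up to a constant whenever $\rho$ is at least a fixed power of $\theta$.

\section{Conclusion}
Strongly convex principal component pursuit does not need a uniformly random or nearly complete set of measurements. It is exact for every admissible subspace, and in particular for random samples of a Fourier-type transform with which $L_0$ is incoherent. The tolerated error density and the contribution of the errors to $\tau$ are of optimal order in the ranges described after Theorem \ref{conv}. We have not shown that the factor $\log^2n$ in the rank condition or the term $\kappa(L_0)$ in \eqref{tau1} is optimal, and we have not optimized the constants.

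\end{document}
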